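# Learning Meta Word Embeddings in Fewer Dimensions than Concatenation

Claude

*Autonomous unpublished manuscript*

## Abstract

Concatenation is an accurate way to combine pretrained word embeddings, but its dimensionality grows with every source. Many meta-embedding methods with shorter outputs have been proposed. However, prior work does not say whether this growth is necessary. We answer the question for all methods, linear or not, whose pairwise inner products depend continuously on the sources. For a large enough vocabulary, any such method that saves even one dimension returns, on some input, an embedding orthogonal to an entire source. For methods that also ignore the order of their $N$ sources, each of dimensionality $k\ge2$, an output orthogonal to *all* sources at once is unavoidable if and only if $N$ is a prime power. For example, five 300-dimensional sources require all 1500 dimensions to avoid this, yet 1500 dimensions also suffice for six. We further show that weighted concatenation cannot realise this saving for any $N$.

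## 1 Introduction

Word embeddings trained with different objectives and corpora carry complementary information. A *meta-embedding* method combines several such *source* embeddings into one, using only the trained vectors [Yin and Schütze, 2016]. The simplest method places the sources side by side. Bollegala [2022] analysed this method through the Pairwise Inner Product (PIP) loss [Yin and Shen, 2018], and derived weights for its sources and dimensions. That paper identifies the growing dimensionality as a limitation, and leaves lower-dimensional concatenated meta-embeddings to future work.

Shorter outputs are easy to produce, but the familiar ways each give something up. Averaging can cancel the sources entirely. A truncated singular value decomposition (SVD) of the concatenation jumps when two singular values cross, so an arbitrarily small change in one source can change the word similarities substantially. Keeping only the first source makes the result depend on how the sources were listed. Concatenation has none of these defects.

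This raises a question: *is there any method shorter than concatenation that also has none of them?* A shorter method must discard information, so we ask very little of its accuracy. We require only that its output is not orthogonal to the sources.

**Contributions:** We prove that no continuous method can guarantee to retain more sources than concatenation could fit into the same dimensionality (Theorem 1). For order-independent methods, we show that the answer to the question is negative when the number of sources is a prime power, and positive otherwise (Theorem 2). Thus no dimension can be saved with two, three, four or five sources, whereas with six essentially a whole source can be saved.

We then give two settings in which the answer is negative for every number of sources. The first is weighted concatenation with arbitrary input-dependent weights (Theorem 3). The second is unitary-invariant methods with outputs of constant rank, which fail even on whitened sources (Theorem 4).

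## 2 Related Work

Short meta-embeddings have been obtained by linear projections and SVD [Yin and Schütze, 2016], locally linear reconstruction [Bollegala *et al.*, 2018], autoencoders [Bao and Bollegala, 2018] and averaging [Coates and Bollegala, 2018]. Bollegala [2022] gives an upper bound on the PIP loss of weighted concatenation. Baharav *et al.* [2025] compute the asymptotic accuracy of concatenation followed by SVD under a random noise model. These analyses concern particular methods.

The closest impossibility results come from topological social choice. Eckmann [1954] and Chichilnisky [1980] showed that points on a sphere cannot be aggregated continuously, symmetrically and unanimously. There the output lies in the same space as each input, whereas we ask how much larger the output must be. In machine learning, Dym *et al.* [2024] rule out continuous canonicalisation, and Syed *et al.* [2026] bound the latent dimensionality of permutation-invariant networks by finding inputs that receive the same representation. Our conclusion is of a different kind: the output becomes orthogonal to the input.

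Several of our tools have known origins. Borsuk–Ulam theorems for prime powers are due to Özaydin [1987] and Volovikov [1996]. Dol'nikov and Karasev [2011] use equivariant topology to force a continuously varying quadratic form to be a multiple of the identity, as we do. Theorem 1 resembles the bounds for set agreement in distributed computing [Herlihy and Rajsbaum, 2010].

Our positive result adapts the degree-zero equivariant map of Avvakumov *et al.* [2019]; see also Avvakumov and Kudrya [2019]. Their existence theorems assume a free group action. Ours is not free, because sources can coincide, and Lemmas 2 and 3 deal with this. To our knowledge, the dimensionality needed for continuous meta-embedding has not been studied before.

## 3 Meta-Embedding in Fewer Dimensions

Consider $N$ sources over a vocabulary of $n$ words. Source $j$ is a matrix $E_j\in\mathbb R^{n\times k_j}$, scaled so that its Frobenius norm $\|E_j\|$ is 1. An *input* is a tuple $y=(E_1,\dots,E_N)$, and $Y$ is the compact space of all inputs. Concatenation has dimensionality $m=\sum_jk_j$.

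A *method of dimensionality $D$* assigns a matrix $\hat E\in\mathbb R^{n\times D}$ to each input. Rotating $\hat E$ changes no word similarity, so we identify the method with its PIP matrix
$$F(y)=\mathrm{PIP}(\hat E)=\hat E\hat E^\top .$$
This is a positive semidefinite matrix of rank at most $D$. We assume nothing about how it is computed.

### 3.1 Two Requirements

**First**, the method should be *continuous*, meaning that $F$ is continuous on $Y$. The coordinates of $\hat E$ may jump, as long as the inner products between words do not.

**Second**, the output should bear some relation to the sources. Let
$$a_j(y)=\operatorname{tr}\big(E_j^\top F(y)E_j\big)=\|E_j^\top\hat E\|^2 .$$
The method *retains* source $j$ on input $y$ if $a_j(y)>0$, and *loses* it otherwise. When source $j$ is lost, its best linear prediction from $\hat E$ is zero, and
$$\|\mathrm{PIP}(E_j)-F(y)\|^2=\|\mathrm{PIP}(E_j)\|^2+\|F(y)\|^2 .$$
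The output is then no closer to that source in PIP loss than the all-zero embedding is. A *blind spot* is an input on which every source is lost.

### 3.2 General Methods

Concatenating a fixed set $J$ of sources retains all of them in $\sum_{j\in J}k_j$ dimensions. Our first result says that no continuous method can guarantee more.

**Theorem 1.** *Let $n>D$. Every continuous method of dimensionality $D$ has an input on which the set $J$ of retained sources satisfies*
$$\sum_{j\in J}k_j\le D .$$
*The input can be chosen so that the columns of all sources together span at most $D+1$ dimensions.*

*Proof.* See Appendix A. ∎

Hence, for $n\ge m$, the least dimensionality that always retains at least $h$ sources is exactly the sum of the $h$ smallest $k_j$. Retaining every source requires all $m$ dimensions.

The bound $D+1$ is also sharp. Consider the *shrunk SVD*, which subtracts the $(D+1)$-th eigenvalue of $\sum_jE_jE_j^\top$ from every eigenvalue and replaces negative values by zero, as in Liberty [2013]. It is continuous and has dimensionality $D$. Whenever the sources span at most $D$ dimensions, it has the same PIP matrix as concatenation.

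### 3.3 Order-independent Methods

Suppose now that all $k_j=k$. A method is *order-independent* if permuting the sources leaves $F$ unchanged. We ask only that it retain *some* source on each input.

**Theorem 2.** *Let $N,k\ge2$ and $n\ge N(k+1)$. Let $D^*$ be the least dimensionality of a continuous, order-independent method with no blind spot, and let $q$ be the largest prime power dividing $N$.*

*(a) We have $D^*\ge qk$. In particular, $D^*=Nk$ if $N$ is a prime power.*

*(b) If $N$ is not a prime power, then $D^*\le Nk-2\lfloor k/2\rfloor$.*

*Proof.* See Appendices A and B. ∎

Concatenation is therefore the shortest such method exactly when $N$ is a prime power. Some growth with $N$ is always necessary. Indeed, $N$ divides $\operatorname{lcm}(1,\dots,q)<3^q$ [Hanson, 1972], so $D^*\ge k\log_3N$.

The method in (b) starts by concatenating the deviations of the sources from their mean. This needs only $(N-1)k$ dimensions, and its only blind spots are the inputs whose sources are all equal. Near those inputs we add a different multiple of the mean to each deviation. The multipliers must sum to zero without all vanishing, so choosing them breaks the symmetry between the sources. The arithmetic of $N$ determines whether this can be done while keeping the PIP matrix continuous and order-independent.

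### 3.4 Weighted Concatenation

Call a method a *weighted concatenation* if on each input
$$F(y)=\mathrm{PIP}\big([E_1C_1,\dots,E_NC_N]\big)$$
for some diagonal matrices $C_j$, which may depend on $y$ in any way. This covers both the source-weighted and the dimension-weighted forms of Bollegala [2022]. Setting weights to zero would seem a natural way to shorten the output.

**Theorem 3.** *Let $N,k\ge1$ and $n\ge2Nk$. A continuous, order-independent weighted concatenation whose output is never zero has rank $Nk$ on some input.*

*Proof.* See Appendix C. ∎

Under these requirements there is no lower-dimensional weighted concatenation, whatever the number of sources. The saving in Theorem 2(b) requires mixing the columns.

### 3.5 Whitened Sources

The inputs found by Theorems 1 and 2(a) may contain rank-deficient sources. Under two further assumptions, the failures occur on perfectly conditioned ones.

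Call an input *whitened* if the $m$ columns of $[\sqrt{k_1}E_1,\dots,\sqrt{k_N}E_N]$ are orthonormal. Call a method *unitary-invariant* if $F$ is unchanged when any source is multiplied on the right by an orthogonal matrix.

**Theorem 4.** *Let $n>(D+1)m$. Let $F$ be continuous and unitary-invariant, with rank exactly $D$ on every whitened input. Then on some whitened input the set $J$ of retained sources satisfies $\sum_{j\in J}k_j\le D$. If also all $k_j=k$, $F$ is order-independent and $D<Nk$, then $F$ has a whitened blind spot.*

*Proof.* See Appendix D. ∎

## 4 Consequences for Existing Methods

Table 1 shows that each assumption of Theorem 2(a) is needed. Dropping any one of them permits a short method.

| Method | Dimensionality | Continuous | Order-independent | Blind spots |
|---|---|---|---|---|
| Unweighted concatenation | $Nk$ | yes | yes | none |
| First source only | $k$ | yes | no | none |
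| Truncated SVD | $D$ | no | yes | none |
| Averaging | $k$ | yes | yes | $\sum_jE_j=0$ |
| Shrunk SVD | $D$ | yes | yes | e.g. whitened inputs |
| Theorem 2(b), $N$ not a prime power | $Nk-2\lfloor k/2\rfloor$ | yes | yes | none |

*Table 1: Methods for $N$ sources of dimensionality $k$, with $1\le D<Nk$. Ties in the truncated SVD are broken using only the PIP matrix of the concatenation.*

Theorem 1 also covers trained methods such as autoencoders, viewed as functions of the sources with their random seed fixed. The main comparison in Bollegala [2022] uses 20,000 words and sources of dimensionalities 736, 121 and 119. For these shapes, every method with at most 975 dimensions is either discontinuous or loses a source on some input. At 200 dimensions, a continuous method retains at most one of the three on some input.

These are worst-case statements, and do not say how often trained sources come near a failure. Losing a source is also a statement about inner products, and does not exclude recovery by a nonlinear decoder. Finally, Theorem 2(b) is an existence result, for which we give no efficient algorithm.

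## 5 Conclusion

We proved that concatenation is the shortest continuous meta-embedding that always retains every source. Among order-independent methods that always retain at least one source, it is the shortest exactly when the number of sources is a prime power. For other numbers of sources the exact minimum remains open. With six sources and even $k$, it lies between $3k$ and $5k$.

## 6 Ethical Considerations

This work is mathematical and uses no datasets. Retaining a source is a minimal requirement, and gives no assurance about the quality of a meta-embedding or the social biases that it inherits.

# Appendix

## A Proof of Theorems 1 and 2(a)

We begin with a lemma that combines Brouwer's theorem (the case $W=0$) with the Borsuk–Ulam theorem of Özaydin and Volovikov (the case $V=0$). For characteristic classes and the Thom isomorphism, see Milnor and Stasheff [1974]. We also use the fact that the Stiefel manifold of orthonormal $d$-frames in $\mathbb R^n$ is $(n-d-1)$-connected.

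**Lemma 1.** *Let $G$ be an elementary abelian $p$-group, possibly trivial. Let $V$ and $W$ be orthogonal representations of $G$, where $W$ has dimension $w$ and no nonzero fixed vector. Let $Z$ be a nonempty $(w-1)$-connected $G$-space, and let $B\subset V$ be a compact convex invariant neighbourhood of $0$. Suppose that $(\phi,\nu):Z\times B\to V\oplus W$ is continuous and equivariant, and that*
$$t\phi(z,x)+(1-t)x\ne0\quad\text{whenever }x\in\partial B,\ \nu(z,x)=0,\ 0\le t\le1. \tag{1}$$
*Then $(\phi,\nu)$ has a zero.*

*Proof.* Let $Z_0$ be the $w$-skeleton of a contractible free $G$-complex with finite skeleta. By connectivity there is an equivariant map $Z_0\to Z$, so we may assume $Z=Z_0$. The two representations define vector bundles $\xi_V,\xi_W$ over $Z_0/G$, which are orientable over $\mathbb F_p$.

Each irreducible summand of $W$ is nontrivial, so its Euler class is a nonzero linear form in the polynomial generators of $H^*(BG;\mathbb F_p)$. The product of these forms is nonzero. Restriction from $BG$ to its $w$-skeleton is injective in degree $w$, and hence $e(\xi_W)\neq0$.

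The space $T=(Z_0\times B)/G$ is the disc bundle of $\xi_V$, and $(\phi,\nu)$ is a section of the pullback of $\xi_V\oplus\xi_W$ to $T$. Deform this section linearly to $(x,\nu)$ and then to $(x,0)$. By (1), it never vanishes on $\partial T$ during the deformation. Its relative Euler class in $H^*(T,\partial T;\mathbb F_p)$ is therefore that of $(x,0)$, namely the Thom class of $\xi_V$ multiplied by $e(\xi_W)$. This is nonzero by the Thom isomorphism, so the section has a zero. ∎

Both lower bounds follow from the next statement.

**Proposition 1.** *Let $q$ be $1$ or a prime power. Divide $N=rq$ sources into $r$ groups of size $q$, where every source in group $b$ has dimensionality $\kappa_b$. Let $F$ be a continuous method of dimensionality $D$ that is invariant under permutations within the groups, and let $n\ge D+1+N-r$. Then there is an input, spanning at most $D+1$ dimensions, on which the set $J$ of groups containing a retained source satisfies $q\sum_{b\in J}\kappa_b\le D$.*

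*Proof.* The cases $D=0$ and $D\ge m$ are trivial. Otherwise put $d=D+1$, $\kappa=\sum_b\kappa_b$ and $\ell=\lceil d/q\rceil\le\kappa$. Call a set $J$ of groups *large* if $q\sum_{b\in J}\kappa_b\ge d$, or equivalently $\sum_{b\in J}\kappa_b\ge\ell$.

*Step 1: a subspace in general position.* Index the sources in each group by an elementary abelian group $G$ of order $q$. The columns of the concatenation then index the coordinates of $\mathbb R^m=\mathbb R[G]\otimes\mathbb R^\kappa$.

Let $U'\subseteq\mathbb R^\kappa$ consist of the vectors $(P(1),\dots,P(\kappa))$ for polynomials $P$ of degree less than $\ell$. The representation $\mathbb R[G]\otimes U'$ has dimension $q\ell\ge d$. Its irreducible summands have dimension 1 or 2, and at least one has dimension 1. It therefore contains an invariant subspace $U$ of dimension exactly $d$.

Let the rows of $Q=[Q_1,\dots,Q_N]\in\mathbb R^{d\times m}$ be an orthonormal basis of $U$, with one block of columns per source. Then $\sum_jQ_jQ_j^\top=I$, and $G$ acts on $\mathbb R^d$ by orthogonal matrices $O_g$ with $O_gQ_j=Q_{gj}$.

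Every $Q_j$ is nonzero. Otherwise, by invariance, $U$ would vanish on the coordinates of a whole group. It would then lie in $\mathbb R[G]\otimes U''$ for a proper subspace $U''$ of $U'$, giving $d\le q(\ell-1)$, which is false.

A nonzero polynomial of degree less than $\ell$ has fewer than $\ell$ roots. Hence no nonzero vector of $U$ vanishes on all coordinates of a large set of groups, and there is $c_1>0$ with
$$\sum_{b\in J}\ \sum_{j\text{ in group }b}Q_jQ_j^\top\succeq c_1I\qquad\text{for every large }J. \tag{2}$$

*Step 2: a family of inputs.* Suppose that the proposition is false. Then the continuous function
$$\max_{J\text{ large}}\ \min_{b\in J}\ \max_{j\text{ in group }b}a_j(y)$$
is positive on the compact set of inputs spanning at most $d$ dimensions. Let $c_2>0$ be its minimum there. Also choose $C>0$ with $F(y)\preceq CI$ for all $y$.

Let $Z$ be the Stiefel manifold of matrices $R\in\mathbb R^{n\times d}$ with $R^\top R=I$. For $R\in Z$ and a positive definite $d\times d$ matrix $A$ of trace 1, define
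$$t_j=\operatorname{tr}(AQ_jQ_j^\top)>0,\qquad E_j=t_j^{-1/2}RA^{1/2}Q_j .$$
These matrices form an input $y$ spanning at most $d$ dimensions. Put
$$M=A^{1/2}R^\top F(y)RA^{1/2}.$$
Then
$$\operatorname{rank}M<d,\qquad 0\preceq M\preceq CA,\qquad \operatorname{tr}M=\sum_jt_ja_j(y). \tag{3}$$

Obtain $\nu\in\mathbb R^N$ from $(t_j)$ by subtracting the mean within each group. Some large set $J$ has a source with $a_j\ge c_2$ in each of its groups. If $\nu=0$, each such source carries a fraction $1/q$ of its group's total of the $t_j$. Therefore (2) and (3) give
$$\nu=0\quad\Longrightarrow\quad\operatorname{tr}M\ge c:=c_1c_2/q. \tag{4}$$

*Step 3: applying Lemma 1.* Let $V$ be the space of traceless symmetric $d\times d$ matrices. Fix $0<\eta<\min(1,c/C)/d$, and put
$$B=\{x\in V:\ I/d+x\succeq\eta I\},\qquad A=I/d+x,\qquad \phi=M-\frac{\operatorname{tr}M}{d}I .$$
The vector $\nu$ lies in the space $W$ of vectors with zero sum in each group. This space has dimension $N-r$ and no nonzero $G$-fixed vector. By the assumption on $n$, the space $Z$ is $(N-r-1)$-connected.

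The action $g(R,A)=(RO_g^\top,O_gAO_g^\top)$ permutes the $E_j$ and the $t_j$ within groups. It thus fixes $F(y)$ and sends $M$ to $O_gMO_g^\top$. Hence $(\phi,\nu)$ is equivariant.

Suppose that $x\in\partial B$ and $\nu=0$. Then $A$ has a unit eigenvector $v$ with eigenvalue $\eta$, and by (3) and (4),
$$v^\top xv=\eta-1/d<0,\qquad v^\top\phi v\le C\eta-c/d<0 .$$
This verifies (1). Lemma 1 gives a point with $\phi=0$ and $\nu=0$. By (4), $M$ is there a positive multiple of the identity, contradicting the rank bound in (3). ∎

*Proof of Theorem 1.* Apply Proposition 1 with $q=1$ and $r=N$. ∎

*Proof of Theorem 2(a).* If $D<qk$, apply Proposition 1 with $r=N/q$ and all $\kappa_b=k$. The condition on $n$ holds, and $qk|J|\le D$ forces $J=\emptyset$. This is a blind spot. Unweighted concatenation shows that $D^*\le Nk$. ∎

## B Proof of Theorem 2(b)

Assume that $N$ is not a prime power. The symmetric group $\Sigma$ acts by permutations on $Y$ and on the $(2N-3)$-dimensional sphere
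$$S=\Big\{z\in\mathbb C^N:\ \sum_jz_j=0,\ |z|=1\Big\}.$$
Let $S_0\subset S$ be the set of purely imaginary vectors. A *Young subgroup* consists of all permutations that preserve each block of some partition of $\{1,\dots,N\}$. The stabiliser of every input is a Young subgroup.

The first half of the next proof is a variant of the construction in Avvakumov *et al.* [2019], arranged so that it fixes $S_0$.

**Lemma 2.** *There is a continuous equivariant map $f:S\to S$ that fixes $S_0$ pointwise and induces a null-homotopic map $S/H\to S/H$ for every Young subgroup $H$.*

*Proof.* By Lucas's theorem, the numbers $\binom Nt$ with $0<t<N$ have greatest common divisor 1. Hence there is a finite list of such integers $t_l$, with repetitions allowed, and of signs $s_l$, for which
$$1+\sum_ls_l\binom N{t_l}=0 .$$
Let $u_t\in S$ be the real vector whose first $t$ entries are equal and positive and whose remaining entries are equal. Put $x_l=e^{\mathrm i\alpha_l}u_{t_l}$, with distinct $\alpha_l\in(0,\pi/2)$. The orbits of the $x_l$ are disjoint, avoid $S_0$, and have sizes $\binom N{t_l}$. Choose $\delta>0$ so that the closed geodesic balls of radius $\delta$ about all their points are disjoint and avoid $S_0$.

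Let $f$ be the identity outside these balls. On the ball about $x=x_l$, for unit tangent vectors $v$, put
$$f(\exp_x(sv))=\begin{cases}\exp_x\big((2s-\delta)v\big),&\delta/2\le s\le\delta,\\ \exp_x\big(\pi(1-2s/\delta)\,Tv\big),&0\le s\le\delta/2.\end{cases}$$
Here $T$ is either the identity or the reflection that reverses the tangent vector $\mathrm ix$. Both choices commute with the stabiliser of $x$. The inner ball covers $S$ once, with opposite orientations for the two choices, and we choose the one with sign $s_l$.

Extend $f$ equivariantly to the other balls. Permutations preserve the orientation of $S$, so counting the preimages of a generic point gives $\deg f=1+\sum_ls_l\binom N{t_l}=0$.

Now let $H$ be a Young subgroup. The elementary symmetric polynomials of each block give a homeomorphism $\mathbb C^N/H\cong\mathbb C^N$. It takes $\{z\ne0:\sum_jz_j=0\}/H$ onto a complex hyperplane with the origin removed. Thus $S/H$ is homotopy equivalent to a sphere of dimension $2N-3$.

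The quotient map $S\to S/H$ is onto in rational homology, by the transfer [Bredon, 1972, Chapter III]. The map that $f$ induces on $S/H$ therefore also has degree zero, and is null-homotopic by Hopf's theorem. ∎

We next attach a point of $S$ to every unordered input, at the price of perturbing the input slightly. Give $Y$ its Riemannian metric as a product of spheres, and give $K=Y/\Sigma$ the quotient metric. Write $\mathrm{pr}:(Y\times S)/\Sigma\to K$ for the projection.

**Lemma 3.** *Let $\theta:Y\to\mathbb R^N$ be continuous and equivariant with $\sum_j\theta_j=0$, and let $\delta,\varepsilon>0$. There is a continuous map $\tau:K\to(Y\times S)/\Sigma$ such that $\mathrm{pr}\circ\tau$ moves every point by less than $\varepsilon$, and*
$$\tau[y]=\big[y,\ \mathrm i\theta(y)/|\theta(y)|\big]\qquad\text{whenever }|\theta(y)|\ge\delta. \tag{5}$$

*Proof.* Put $\hat f[y,z]=[y,f(z)]$, so that $\mathrm{pr}\circ\hat f=\mathrm{pr}$. Call an open set $O\subset K$ *good* if $\hat f$ is null-homotopic as a self-map of $\mathrm{pr}^{-1}(O)$.

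Every point $[y]$ has arbitrarily small good neighbourhoods. To see this, let $H$ be the stabiliser of $y$, and let $O$ be the image of a small open geodesic ball $B$ about $y$. Then $\mathrm{pr}^{-1}(O)=(B\times S)/H$. Contracting $B$ radially deforms this space onto $S/H$ and commutes with $\hat f$. Hence $O$ is good by Lemma 2.

Invariant polynomials identify $K$ with a compact semialgebraic set, so $K$ can be triangulated. Let $u$ be its dimension. By the Lebesgue number lemma, choose $\varepsilon=\varepsilon_u\ge\dots\ge\varepsilon_0>0$ so that every set of diameter at most $3\varepsilon_i$ lies in a good set of diameter less than $\varepsilon_{i+1}$.

Take a triangulation of mesh less than $\varepsilon_0$. Let $L$ be the union of the closed simplices that meet $\{|\theta|\ge\delta\}$. By refining the triangulation, we may assume that $\theta\ne0$ on $L$. Define $\tau_0$ on $L$ by the formula in (5), and at each remaining vertex by choosing any preimage under $\mathrm{pr}$.

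Suppose that $\tau_i$ is defined on $L$ and the $i$-skeleton, agrees with $\tau_0$ on $L$, and that $\mathrm{pr}\circ\tau_i$ moves points by less than $\varepsilon_i$. For an $(i+1)$-simplex $\sigma$ not in $L$, the set $\sigma\cup\mathrm{pr}(\tau_i(\partial\sigma))$ has diameter at most $3\varepsilon_i$. It therefore lies in a good set $O$ of diameter less than $\varepsilon_{i+1}$. Consequently, the restriction of $\hat f\circ\tau_i$ to $\partial\sigma$ extends to a map $\sigma\to\mathrm{pr}^{-1}(O)$.

These extensions, together with $\hat f\circ\tau_i$, define $\tau_{i+1}$. Its projection moves points by less than $\varepsilon_{i+1}$. It agrees with $\tau_0$ on $L$ because $f$ fixes $S_0$. Take $\tau=\tau_u$. ∎

*Proof of Theorem 2(b).* First let $k$ be even. Pair up the columns to regard each $E_j$ as a complex $n\times(k/2)$ matrix, with inner product $\langle X,X'\rangle=\operatorname{tr}(X^*X')$. Define
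$$E_0=\frac1N\sum_{j=1}^NE_j,\qquad \rho=\|E_0\|^2,\qquad \gamma_j=\langle E_0,E_j-E_0\rangle,\qquad \theta_j=\operatorname{Im}\gamma_j .$$
The $\gamma_j$ sum to zero, and $\rho=1$ when all sources are equal.

Fix $(1-2/N)^2<\rho_0<\rho_1<1$. Let $\chi=\chi(\rho)\in[0,1]$ be continuous, equal to 0 for $\rho\le\rho_0$ and to 1 for $\rho\ge\rho_1$. For $z\in S$ put
$$\Phi_j(y,z)=E_j-E_0+\chi\cdot(z_j-\gamma_j/\rho)\,E_0,$$
omitting the last term when $\rho\le\rho_0$. Then
$$\sum_j\Phi_j=0,\qquad \langle E_0,\Phi_j\rangle=(1-\chi)\gamma_j+\chi\rho z_j. \tag{6}$$

*Step 1: the $\Phi_j$ do not all vanish.* Let $\mathcal C$ be the compact set of inputs with $\rho_0\le\rho\le\rho_1$ in which every source has the form $E_j=\beta_jE_0$ with $\beta_j\in\mathbb C$. On $\mathcal C$, the $\beta_j$ have mean 1 and modulus $\rho^{-1/2}$, and $\gamma_j=\rho(\beta_j-1)$.

If $\theta=0$ at such an input, all the $\beta_j$ are real, so $\sqrt\rho$ is a mean of $N$ signs. It is then either 1 or at most $1-2/N$, contrary to the choice of $\rho_0$ and $\rho_1$. We may therefore choose $\delta>0$ with $|\theta|>2\delta$ on $\mathcal C$.

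Call $(y,z)$ *admissible* if $|\theta(y)|\le2\delta$ or $z=\mathrm i\theta(y)/|\theta(y)|$. The admissible pairs form a compact invariant set. Suppose that all $\Phi_j$ vanish at one of them.

- If $\rho\le\rho_0$, then all sources equal $E_0$, which gives $\rho=1$.
- If $\rho\ge\rho_1$, then (6) gives $z=0$.
- Otherwise $y\in\mathcal C$, so $z=\mathrm i\theta/|\theta|$. Taking imaginary parts in (6) gives $(1-\chi+\chi\rho/|\theta|)\,\theta=0$, although the scalar is positive and $\theta\ne0$.

Each case is impossible.

*Step 2: the method.* Regard the $\Phi_j$ as real $n\times k$ matrices again, and put $\Psi(y,z)=\sum_j\Phi_j\Phi_j^\top$. This is continuous and $\Sigma$-invariant. Its rank is at most $(N-1)k$ by (6).

Every column of $\Phi_j$ is a real linear combination of source columns. On admissible pairs, $\Psi$ is thus a nonzero positive semidefinite matrix whose range lies in that of $\Gamma(y)=\sum_{j=1}^NE_jE_j^\top$. By compactness, $\operatorname{tr}(\Gamma(y)\Psi(y,z))\ge c$ on all admissible pairs, for some $c>0$.

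Take $\tau$ from Lemma 3 and define $F(y)=\Psi(\tau[y])$. This method is continuous and order-independent, and has dimensionality $(N-1)k$.

Write $\tau[y]=[y',z]$. For small enough $\varepsilon$, this pair is admissible for every $y$: by (5) if $|\theta(y)|\ge\delta$, and by uniform continuity of $|\theta|$ otherwise. Moreover, $\Gamma$ is uniformly continuous on $K$ and $\Psi$ is bounded. Decreasing $\varepsilon$ further therefore gives, for every $y$,
$$\sum_ja_j(y)=\operatorname{tr}\big(\Gamma(y)\Psi(y',z)\big)\ge c/2 .$$
Hence $F$ has no blind spot.

*Step 3: odd $k$.* Write $E_j=[E_j',e_j]$, where $e_j$ is the last column, and let $F'$ be the method just constructed for $k-1$. Put
$$F(y)=\Big(\min_j\|E_j'\|\Big)\,F'\!\left(\frac{E_1'}{\|E_1'\|},\dots,\frac{E_N'}{\|E_N'\|}\right)+\sum_je_je_j^\top,$$
with the first term equal to zero when some $E_j'=0$. Since $F'$ is bounded, $F$ is continuous. It is order-independent and has rank at most $(N-1)(k-1)+N=Nk-(k-1)$. If all $E_j'$ are nonzero, the first term retains a source. Otherwise some $e_j$ is a unit vector, and the second term retains source $j$. ∎

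## C Proof of Theorem 3

Call a divisor $s$ of $N$ *full* if there are sources $E_1,\dots,E_s$ such that the input repeating each of them $N/s$ times has an output of rank $sk$. The $sk$ columns of these sources are then linearly independent. We show that $N$ is full by adding one prime factor at a time, as in the necklace-splitting argument of Alon [1987].

The one-source method $E\mapsto F(E,\dots,E)$ always retains its source, because its output is nonzero and has range in the column space of $E$. By Theorem 1 it has rank $k$ somewhere. Hence 1 is full.

Suppose that $s$ is full, as shown by $E_1,\dots,E_s$ with output $F_0$, and let $p$ be a prime with $ps\mid N$. Let $\Pi$ be the orthogonal projection onto the span of these sources. Let $Z$ be the space of families $R_{b,g}\in\mathbb R^{n\times k}$, indexed by $1\le b\le s$ and $g\in\mathbb Z/p$, whose $psk$ columns are orthonormal and lie in $\ker\Pi$. The group $\mathbb Z/p$ acts by shifting $g$. Since $n\ge2psk$, the space $Z$ is $((p-1)sk-1)$-connected.

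For $\varepsilon>0$ and $R\in Z$, form the input that repeats each of the $ps$ sources
$$(E_b+\varepsilon R_{b,g})/\sqrt{1+\varepsilon^2k}$$
$N/(ps)$ times. Their columns $v_{b,g,i}$ are linearly independent, so the output has a unique expression
$$\sum_{b,g,i}w_{b,g,i}\,v_{b,g,i}v_{b,g,i}^\top,\qquad w_{b,g,i}\ge0 .$$
The coefficients are continuous in $R$, and they are equivariant by order independence. Apply Lemma 1 with $V=0$ to their deviations from their means over $g$, which lie in a representation of dimension $(p-1)sk$ with no nonzero fixed vector. We obtain an $R$ for which $w_{b,g,i}=w_{b,i}$ does not depend on $g$.

Multiplying this output by $\Pi$ on both sides gives
$$\frac{p}{1+\varepsilon^2k}\sum_{b,i}w_{b,i}\,e_{b,i}e_{b,i}^\top,$$
where $e_{b,i}$ is column $i$ of $E_b$. As $\varepsilon\to0$, this converges by continuity to $F_0$, which has rank $sk$. For small $\varepsilon$, every $w_{b,i}$ is therefore positive, and the output has rank $psk$. Hence $ps$ is full. ∎

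## D Proof of Theorem 4

Whitened inputs correspond to orthonormal $m$-frames in $\mathbb R^n$. By unitary invariance, $F$ descends to the quotient $X$ of the frame space by sign changes of the $m$ vectors. Let $L_i$ be the line bundle on $X$ spanned by the $i$-th vector, and put $x_i=w_1(L_i)$. The frame space is $(n-m-1)$-connected and $n-m>Dm$. Hence $H^*(X;\mathbb F_2)$ agrees with $\mathbb F_2[x_1,\dots,x_m]$ in degrees up to $Dm$.

Since $F$ is continuous and has constant rank, its range is a rank-$D$ vector bundle $\xi$ on $X$. Form the polynomial
$$P(t)=t^D+w_1(\xi)t^{D-1}+\dots+w_D(\xi)$$
over the integral domain $\mathbb F_2[x_1,\dots,x_m]$, and let $I=\{i:P(x_i)=0\}$. Then $|I|\le D$.

A permutation of the frame vectors that leaves $F$ unchanged fixes the coefficients of $P$, and so preserves $I$. Permutations within one source have this property. Therefore $I$ consists of all columns of some set $J_0$ of sources, and $\sum_{j\in J_0}k_j\le D$. If $F$ is also order-independent, the permutations preserving $F$ act transitively on the columns. In that case $D<m$ forces $I=\emptyset$.

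The top Stiefel–Whitney class of $\bigoplus_{i\notin I}\operatorname{Hom}(L_i,\xi)$ is $\prod_{i\notin I}P(x_i)$. This is a nonzero polynomial of degree at most $Dm$, so every section of the bundle vanishes somewhere. Apply this to the section given by the orthogonal projections $L_i\to\xi$. At a zero of that section, every source outside $J_0$ is orthogonal to the output. This proves both claims. ∎

## References

- N. Alon. Splitting necklaces. *Advances in Mathematics*, 63, 1987.
- S. Avvakumov, R. Karasev and A. Skopenkov. Stronger counterexamples to the topological Tverberg conjecture. arXiv:1908.08731, 2019.
- S. Avvakumov and S. Kudrya. Vanishing of all equivariant obstructions and the mapping degree. arXiv:1910.12628, 2019.
- T. Z. Baharav, P. B. Nicol, R. A. Irizarry and R. Ma. Stacked SVD or SVD stacked? A random matrix theory perspective on data integration. arXiv:2507.22170, 2025.
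- C. Bao and D. Bollegala. Learning word meta-embeddings by autoencoding. *COLING*, 2018.
- D. Bollegala. Learning meta word embeddings by unsupervised weighted concatenation of source embeddings. *IJCAI*, 2022. arXiv:2204.12386.
- D. Bollegala, K. Hayashi and K. Kawarabayashi. Think globally, embed locally: locally linear meta-embedding of words. *IJCAI*, 2018.
- G. E. Bredon. *Introduction to Compact Transformation Groups*. Academic Press, 1972.
- G. Chichilnisky. Social choice and the topology of spaces of preferences. *Advances in Mathematics*, 37, 1980.
- J. Coates and D. Bollegala. Frustratingly easy meta-embedding: computing meta-embeddings by averaging source word embeddings. *NAACL*, 2018.
- V. L. Dol'nikov and R. N. Karasev. Dvoretzky type theorems for multivariate polynomials and sections of convex bodies. *Geometric and Functional Analysis*, 21, 2011.
- N. Dym, H. Lawrence and J. W. Siegel. Equivariant frames and the impossibility of continuous canonicalization. *ICML*, 2024.
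- B. Eckmann. Räume mit Mittelbildungen. *Commentarii Mathematici Helvetici*, 28, 1954.
- D. Hanson. On the product of the primes. *Canadian Mathematical Bulletin*, 15, 1972.
- M. Herlihy and S. Rajsbaum. The topology of shared-memory adversaries. *PODC*, 2010.
- E. Liberty. Simple and deterministic matrix sketching. *KDD*, 2013.
- J. Milnor and J. Stasheff. *Characteristic Classes*. Princeton University Press, 1974.
- M. Özaydin. Equivariant maps for the symmetric group. Manuscript, University of Wisconsin–Madison, 1987.
- A. Syed, A. Nambiar and J. W. Siegel. Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377, 2026.
- A. Yu. Volovikov. On a topological generalization of the Tverberg theorem. *Mathematical Notes*, 59, 1996.
- W. Yin and H. Schütze. Learning word meta-embeddings. *ACL*, 2016.
- Z. Yin and Y. Shen. On the dimensionality of word embedding. *NeurIPS*, 2018.
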